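# Descent direction combination for constant modulus radar-communication waveforms: an o(1/T) rate unless the objective blows up

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transmit waveform design; Dual-function radar-communication system; Constant modulus; Amsgrad; Convergence rate

**Abstract.** We study DDCAS, the combination of gradient descent and Amsgrad that Zhao, Zhou and Shi proposed for constant modulus waveform design. For a constant weight and step sizes $\alpha/\sqrt t$, they bound the smallest squared gradient norm in $T$ iterations by $\mathcal O(\log T/\sqrt T)$, assuming bounded and Lipschitz gradients. For the same iteration and every $\alpha>0$, we prove a dichotomy. Either the objective blows up, or the iterates converge to a stationary point and the same quantity is $\mathcal O(T^{-1-\delta})$, where $\delta>0$ and the constant depend on the run. Bounded gradients alone exclude blow-up. No exponent above 1 holds for all instances. The fast rate extends to arbitrary varying weights when the step sizes are small and the initial gradient has no zero entry. With a constant weight and bounded objective values, a constant step size of any magnitude gives a non-asymptotic $\mathcal O(1/T)$ bound.

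## 1. Introduction

A dual-function radar-communication (DFRC) system uses one antenna array both to sense targets and to send data. In a radar-centric design, the waveform is shaped to match a desired beampattern, and symbols are carried by the power radiated in a few sidelobe directions [2]. The power amplifiers require all waveform entries to have the same modulus, a nonconvex constraint that is central to probing signal design [3,4].

Zhao, Zhou and Shi [1] remove this constraint by normalizing a free complex matrix entry by entry. They minimize the resulting objective by Descent Direction Combination with Adaptive Step (DDCAS), which averages a gradient step and an Amsgrad step [5]. Their rate theorem [1, Theorem 4] states that, for a constant weight and step sizes $\alpha/\sqrt t$, the gradients $\mathbf G_t$ satisfy

$$\min_{t\le T}\|\mathbf G_t\|_F^2=\mathcal O\big(\log T/\sqrt T\big).\tag{1}$$

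It assumes bounded gradients, a positive lower bound on the entries of $|\mathbf G_1|$, and a globally Lipschitz gradient. In this paper we determine the best exponent for this iteration and replace the three assumptions by a condition that is necessary for convergence.

### 1.1. Related works

**Amsgrad-type methods.** A bound of the form (1) was proved for stochastic Adam-type methods in [6]. For exact gradients, Barakat and Bianchi [7] obtain $\mathcal O(1/T)$, as well as rates under the Łojasiewicz inequality. Their effective step sizes must stay above a positive constant and below a threshold set by the Lipschitz constant.

The closest recent work is by Ibragimov and Jentzen [8]. They prove convergence with rates for a class of methods that includes Amsgrad and mixtures of gradient and momentum. They assume a bounded trajectory, a gradient that is locally Lipschitz on the whole space, and step sizes of order $t^{-\nu}$ with $\nu\in(3/4,1]$. This excludes both the schedule $\nu=1/2$ and the singular objective of [1].

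**Analytic objectives.** Deriving finite length and rates from the Łojasiewicz inequality [9] is a standard technique [10,11], which we use in the last two steps of Appendix C. For plain gradient descent with a small constant step and bounded iterates, it gives $o(T^{-2})$ for the quantity in (1); see also [12].

**Scale invariance.** Arora, Li and Lyu [13] showed that gradient descent on a smooth scale-invariant loss attains $\mathcal O(1/T)$ for any step size, because the parameter norms grow. The proof of Theorem 6 follows their strategy. Norm growth under pure momentum appears in [14,15]. We need it for a mixture of two directions, where a cross term of either sign arises.

### 1.2. Contribution

Our results are as follows.

1. For the iteration in [1, Theorem 4], every run whose objective does not blow up converges to a stationary point, and (1) improves to $\mathcal O(T^{-1-\delta})$ for some $\delta>0$. Even the last iterate satisfies $\|\mathbf G_T\|_F^2=\mathcal O(T^{-1/2-\delta})$. The first assumption of [1] alone excludes blow-up. The dichotomy holds, with corresponding rates, for all schedules $\alpha t^{-\nu}$ with $0<\nu<1$ (Theorem 5).
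2. For a constant weight, nonincreasing step sizes of any magnitude and bounded objective values, we give a non-asymptotic bound on $\sum_t\alpha_t\|\mathbf G_t\|_F^2$ (Theorem 6).
3. We prove convergence with the fast rate for arbitrary weights, including the softmax weights of [1], for which convergence was only observed empirically. It suffices that the step sizes are small and nonsummable and that $\mathbf G_1$ has no zero entry (Theorem 7).
4. For the schedule $\alpha/\sqrt t$, no $\delta>0$ works for all instances (Theorem 8).

The rates in items 1 and 3 are asymptotic, with constants that depend on the run. They concern DDCAS itself. They do not replace worst-case bounds for other algorithms, such as the Hessian-based $\widetilde{\mathcal O}(T^{-3/2})$ bound of [16] under Lipschitz second and third derivatives.

### 1.3. Notation

Complex numbers carry the real inner product $\langle x,y\rangle=\mathrm{Re}(x^*y)$, and matrices carry its sum over entries. Gradients refer to this inner product. The symbol $\|\cdot\|$ is the Frobenius norm, or the operator norm for a Hessian, and $\odot$ is the Hadamard product. Moduli, roots, quotients and maxima of matrices act entrywise. The $d=MN$ entries of a matrix are indexed by $k$. When one entry is fixed, we write $y_t,g_t,m_t,\dots$ for that entry of $\mathbf Y_t,\mathbf G_t,\mathbf M_t,\dots$. The positive constants $C$ and $\kappa$ are independent of $t$ and $T$ and may change from line to line.

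## 2. Problem statement

An array of $M$ antennas transmits $\mathbf X\in\mathbb C^{M\times N}$. The power in direction $\theta$ is $p_\theta(\mathbf X)=\|\mathbf a^H(\theta)\mathbf X\|^2$, where $\mathbf a(\theta)=[1,e^{j\pi\sin\theta},\dots,e^{j\pi(M-1)\sin\theta}]^T$. The design problem of [1] is

$$\begin{aligned}\underset{q,\mathbf X}{\text{minimize}}\quad&\frac1I\sum_{\theta\in\Theta_I}\big(qP_d(\theta)-p_\theta(\mathbf X)\big)^2+\frac\tau L\sum_{l=1}^L\big(\log p_{\theta_l}(\mathbf X)-\log\Delta_l\big)^2\\ \text{subject to}\quad&|\mathbf X_k|=1/\sqrt d\quad\text{for all }k.\end{aligned}\tag{2}$$

Here $\Theta_I$ is a grid of $I$ angles, $P_d\not\equiv0$ is the desired beampattern, and $\tau>0$. The communication directions $\theta_1,\dots,\theta_L$ have prescribed levels $\Delta_l>0$. We call $p_{\theta_l}$ the communication powers. In [1] the levels take two values. Our upper bounds allow any levels, and our lower bound uses two.

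## 3. Descent direction combination

### 3.1. Reformulation to an unconstrained problem

The optimal $q$ in (2) is linear in the powers. Eliminate it, substitute $\mathbf X=\mathbf Y/(\sqrt d\,|\mathbf Y|)$, and call the objective $f(\mathbf Y)$. This is problem (6) of [1] in the limit of vanishing smoothing parameter, the setting of [1, Theorem 4].

The function $f$ is nonnegative and real analytic on the open set $\mathcal D$ where all entries of $\mathbf Y$ and all communication powers are nonzero. It depends only on the phases of $\mathbf Y$, so

$$\langle\mathbf Y_k,\nabla f(\mathbf Y)_k\rangle=0\quad\text{for every }k.\tag{3}$$

The equation $\nabla f(\mathbf Y)=\mathbf 0$ says that all phase derivatives vanish, which is the Karush–Kuhn–Tucker condition of (2).

**Remark 1.** Since $\nabla f(\lambda\mathbf Y)=\nabla f(\mathbf Y)/\lambda$ for $\lambda>0$, a nonconstant $f$ cannot have a globally Lipschitz gradient. We use the following local estimate instead.

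For $F\ge0$ and $r\in(0,1]$, let

$$\mathcal K(F,r)=\{\mathbf Y\in\mathcal D:\ f(\mathbf Y)\le F+1,\ |\mathbf Y_k|\ge r/2\text{ for all }k\}.$$

**Lemma 2.** *There is $C_r>0$, depending only on $r$ and the problem data, such that the following holds with $\Lambda=\Lambda(F,r):=\exp(C_r\sqrt{F+1})$. Every point within distance $1/\Lambda$ of $\mathcal K(F,r)$ lies in $\mathcal D$ and satisfies $\|\nabla f\|\le\Lambda$ and $\|\nabla^2f\|\le\Lambda$.*

**Proof.** See Appendix A. □

### 3.2. Preliminaries: the Amsgrad moments

Fix $\beta_1,\beta_2\in[0,1)$ and let $\mathbf G_t=\nabla f(\mathbf Y_t)$. Starting from zero matrices, set

$$\mathbf M_t=\beta_1\mathbf M_{t-1}+(1-\beta_1)\mathbf G_t,\qquad\hat{\mathbf M}_t=\mathbf M_t/(1-\beta_1^t),$$

$$\mathbf V_t=\beta_2\mathbf V_{t-1}+(1-\beta_2)|\mathbf G_t|^2,\qquad\hat{\mathbf V}_t=\max\big(\hat{\mathbf V}_{t-1},\mathbf V_t/(1-\beta_2^t)\big).$$

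These definitions give

$$\hat{\mathbf M}_t=\lambda_t\hat{\mathbf M}_{t-1}+(1-\lambda_t)\mathbf G_t,\qquad\lambda_t=\frac{\beta_1-\beta_1^t}{1-\beta_1^t}\in[0,\beta_1].\tag{4}$$

Both bias-corrected moments are convex combinations of past terms. For each entry, with $\bar g_t=\max_{i\le t}|g_i|$, we therefore have

$$|\hat m_t|\le\bar g_t,\qquad\sqrt{1-\beta_2}\,\bar g_t\le\sqrt{\hat v_t}\le\bar g_t.\tag{5}$$

### 3.3. The combined update

Given $\mathbf Y_1\in\mathcal D$, step sizes $\alpha_t>0$ and weights $w_t\in[0,1]$, the iteration is

$$\mathbf Y_{t+1}=\mathbf Y_t-\mathbf S_t,\qquad\mathbf S_t=\alpha_t\Big(w_t\mathbf G_t+(1-w_t)\hat{\mathbf M}_t\big/\sqrt{\hat{\mathbf V}_t}\Big),\tag{6}$$

with $0/0=0$. Separate step sizes for the two directions reduce to (6) after redefining $\alpha_t$ and $w_t$. A run stops if an iterate falls outside $\mathcal D$.

Let $c$ be the minimum of 1 and all positive values taken by entries of $\sqrt{\hat{\mathbf V}_t}$ during the run. These entries are nondecreasing, so $c>0$. If $\mathbf G_1$ has no zero entry, then $c=\min(1,\min_k|\mathbf G_{1,k}|)$.

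Put $e_t=\max(\sqrt{\hat v_t},c)$. Since $\hat v_t=0$ forces $m_t=0$, each entry of (6) reads

$$s_t=a_tg_t+b_tm_t,\qquad a_t=w_t\alpha_t,\qquad b_t=\frac{(1-w_t)\alpha_t}{(1-\beta_1^t)e_t}.\tag{7}$$

## 4. Convergence analysis

Write $\sigma_T=\sum_{t\le T}\alpha_t$ and $r_1=\min(1,\min_k|\mathbf Y_{1,k}|)$. We say that a run *converges regularly* if it has three properties:

- It is infinite and $\sum_t\|\mathbf Y_{t+1}-\mathbf Y_t\|<\infty$.
- Its limit $\mathbf Y^\star$ lies in $\mathcal D$ and satisfies $\nabla f(\mathbf Y^\star)=\mathbf 0$.
- For some $\rho>1$,

$$\min_{t\le T}\|\mathbf G_t\|^2=\mathcal O(\sigma_T^{-1-\rho}),\qquad\|\mathbf G_T\|^2+|f(\mathbf Y_T)-f(\mathbf Y^\star)|=\mathcal O(\sigma_T^{-\rho}).\tag{8}$$

The moduli $|\mathbf Y_{t,k}|$ then have finite positive limits. Hence (8) also holds for the gradient with respect to the phases, and is not an effect of rescaling $\mathbf Y$.

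Two lemmas drive the analysis. The first keeps the iterates away from the singularities $\mathbf Y_k=0$, however large the steps are.

**Lemma 3.** *If $\beta_1a_{t+1}\le a_t$ for all $t$, then every entry satisfies $|y_{t+1}|^2\ge|y_t|^2+|s_t|^2$ throughout the run.*

**Proof.** See Appendix B. □

The second says that one good iterate captures the rest of the run, however large the earlier gradients were. Define

$$\beta=\max(\beta_1,\tfrac12),\quad\gamma=1-\beta,\quad\chi=\max\Big(\frac1c,\,2\sqrt{\frac d{1-\beta_2}}\Big),\quad\bar\alpha(F,r)=\frac{r^2\gamma^2}{48\,\chi\,\Lambda(F,r)^2(F+1)}.$$

**Lemma 4.** *Let the weights be arbitrary and let $\sigma_T\to\infty$. Suppose that, for some $t_0$, $F\ge0$ and $r\in(0,1]$,*

$$f(\mathbf Y_{t_0})\le F,\qquad\min_k|\mathbf Y_{t_0,k}|\ge r,\qquad\alpha_t\le\bar\alpha(F,r)\ \text{ for all }t\ge t_0.$$

*Then the run converges regularly.*

**Proof.** See Appendix C. □

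### 4.1. Constant and slowly varying weights

Our main result is the following.

**Theorem 5.** *Let $\alpha_t=\alpha t^{-\nu}$ with $\alpha>0$ and $0<\nu<1$. Let the weights be constant or, more generally, satisfy $\beta_1w_{t+1}\le w_t$. For every $\mathbf Y_1\in\mathcal D$, exactly one of the following holds.*

*(a) The objective blows up: either a communication power vanishes at some iterate, or $f(\mathbf Y_t)\ge\kappa\log^2t$ for some $\kappa>0$ and all large $t$.*

*(b) The run converges regularly. In particular, for $\nu=1/2$ there is $\delta>0$ such that*

$$\min_{t\le T}\|\mathbf G_t\|^2=\mathcal O(T^{-1-\delta}),\qquad\|\mathbf G_T\|^2=\mathcal O(T^{-1/2-\delta}).\tag{9}$$

*If $\nu\ge1/2$ and the gradients $\mathbf G_t$ are defined for all $t$ and bounded, then (b) holds.*

**Proof.** See Appendix D. □

The next bound is non-asymptotic, and the step sizes need not be small or tend to zero.

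**Theorem 6.** *Let the weight be constant and let $\alpha=\alpha_1\ge\alpha_2\ge\cdots$. Suppose that $f(\mathbf Y_t)\le F$ for $t\le T+1$. With $\Lambda=\Lambda(F,1)$, put*

$$Z=\frac\alpha{r_1}\Big(\frac\Lambda{r_1}+\frac1{\sqrt{1-\beta_2}}\Big),\qquad K=\Lambda^2(F+1)(1+Z^2),$$

$$A=\frac{4\alpha}{(1-\beta_1)^2c\,r_1^2},\qquad H=2F+2dK\log(1+2AK).$$

*Then*

$$\sum_{t\le T}\alpha_t\|\mathbf G_t\|^2\le\frac{2\Lambda H}{(1-\beta_1)r_1},\qquad1\le\frac{|\mathbf Y_{T+1,k}|^2}{|\mathbf Y_{1,k}|^2}\le1+AH\quad\text{for all }k.\tag{10}$$

**Proof.** See Appendix E. □

Thus, when the objective values are bounded, every constant step size gives $\mathbf G_t\to\mathbf 0$ and $\min_{t\le T}\|\mathbf G_t\|^2=\mathcal O(1/T)$.

### 4.2. Binary and probabilistic combination

The two strategies of [1] compute $w_t$ from the objective decreases offered by the two directions. The binary strategy selects the larger decrease, and the probabilistic strategy applies a softmax. Such weights vary from step to step, so [1, Theorem 4] does not cover them.

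**Theorem 7.** *Let the weights and step sizes be chosen by any rule with $\sigma_T\to\infty$. The run converges regularly in each of the following cases.*

*(i) $\mathbf G_1$ has no zero entry, and $\alpha_t\le\bar\alpha(f(\mathbf Y_1),r_1)$ for all $t$.*

*(ii) $\alpha_t\to0$, and along some infinite subsequence of iterates the objective is bounded and all moduli are bounded away from zero.*

**Proof.** For (i), apply Lemma 4 with $t_0=1$. For (ii), apply it at a sufficiently late member of the subsequence. □

The threshold in (i) depends only on the problem data, $\beta_1$, $\beta_2$ and $\mathbf Y_1$, so nothing is assumed about the trajectory. Case (i) gives (9) for $\alpha_t=\alpha/\sqrt t$. If the step sizes are also bounded away from zero, it gives $\min_{t\le T}\|\mathbf G_t\|^2=\mathcal O(T^{-2-\delta})$ for some $\delta>0$.

## 5. Worst-case examples

Take $M=2$ and $N=1$. The objective is then a function $\psi(x)$ of the phase $x$ of the second entry relative to the first. The power at spatial frequency $\omega=\pi\sin\theta$ is $1+\cos(x-\omega)$.

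### 5.1. Blow-up can occur

Let $w_t=1$, and take two communication directions with $0<\omega_2-\omega_1<\pi$. Start at a nonstationary $x$ between the zeros $\pi+\omega_1$ and $\pi+\omega_2$ of their powers. The first step turns the two entries in opposite directions. Each angle increases continuously from 0 towards $\pi/2$ as $\alpha$ grows. For some $\alpha$, the second iterate therefore lands on a zero, so alternative (a) cannot be deleted from Theorem 5.

### 5.2. The exponent is optimal

**Theorem 8.** *For every $\delta>0$ there are an instance of (2) with two power levels and a nonempty open set of initial points with the following property. For each of these points, all sufficiently small $\alpha$, step sizes $\alpha_t=\alpha/\sqrt t$ and any weights, the run converges regularly and, for some $\kappa>0$,*

$$\min_{t\le T}\|\mathbf G_t\|^2\ge\kappa\,T^{-1-\delta}\quad\text{for all }T.$$

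**Proof.** See Appendix F. □

The levels in this instance are extreme. It limits what a general theorem can state and does not model a typical link.

## 6. Conclusion

We have shown that DDCAS with a constant weight and step sizes $\alpha/\sqrt t$ converges to a stationary waveform unless its objective blows up. The exponent in (1) then improves from $1/2$ to $1$, and no larger exponent holds for all instances. The same rate holds for arbitrary weights under either condition of Theorem 7. We have not shown that blow-up is confined to a null set of initial points. We have also not analyzed the uncapped expanding line search of [1], which lies outside [1, Theorem 4] as well.

## Appendix A. Proof of Lemma 2

On the set where all moduli are at least $r/4$, the powers and the beampattern term have bounded first and second derivatives in $\mathbf Y$. Both terms of $f$ are nonnegative. On $\mathcal K(F,r)$, every communication power is therefore at least

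$$p_0=\min(1,\min_l\Delta_l)\exp\big(-\sqrt{L(F+1)/\tau}\big).$$

Within distance $p_0/C$ of $\mathcal K(F,r)$, the moduli are at least $r/4$ and the communication powers lie in $[p_0/2,M]$. On that interval, the first two derivatives of $(\log p-\log\Delta_l)^2$ are at most $Cp_0^{-3}$ in absolute value. These constants do not depend on $F$. By the chain rule, every $\Lambda\ge Cp_0^{-3}$ has the required properties once $C$ is large enough. Finally, $Cp_0^{-3}\le\exp(C_r\sqrt{F+1})$ for a suitable $C_r$. □

## Appendix B. Proof of Lemma 3

Fix an entry and let $u_t=\langle y_t,m_{t-1}\rangle$, so that $u_1=0$. By (3), $\langle y_t,m_t\rangle=\beta_1u_t$. Hence

$$|y_{t+1}|^2=|y_t|^2+|s_t|^2-2\beta_1b_tu_t,\qquad u_{t+1}=\beta_1u_t-\langle s_t,m_t\rangle.\tag{11}$$

Taking squared moduli in $\beta_1m_{t-1}=m_t-(1-\beta_1)g_t$ gives

$$2(1-\beta_1)\langle g_t,m_t\rangle=|m_t|^2-\beta_1^2|m_{t-1}|^2+(1-\beta_1)^2|g_t|^2.\tag{12}$$

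We claim that $2(1-\beta_1)u_t\le-a_{t-1}|m_{t-1}|^2$, where $a_0=a_1$. This holds for $t=1$. Suppose it holds for $t$. Since $\langle s_t,m_t\rangle\ge a_t\langle g_t,m_t\rangle$, (11) and (12) give

$$2(1-\beta_1)u_{t+1}\le-a_t|m_t|^2-\beta_1(a_{t-1}-\beta_1a_t)|m_{t-1}|^2\le-a_t|m_t|^2.$$

Thus $u_t\le0$ for all $t$, and the first identity in (11) proves the lemma. □

## Appendix C. Proof of Lemma 4

Write $\Lambda=\Lambda(F,r)$, $\mathcal K=\mathcal K(F,r)$, $\zeta_t=\beta^{t-t_0}$ and

$$h=\chi\bar\alpha(F,r)=\frac{r^2\gamma^2}{48\Lambda^2(F+1)}.$$

Note that $\Lambda\ge1$ and $\gamma\le1/2$. All indices below are at least $t_0$.

**Step 1: separating the old momentum.** Let $\tilde{\mathbf M}_t$ obey the recursion (4), restarted at $\tilde{\mathbf M}_{t_0}=\mathbf G_{t_0}$. Put $\mathbf E_t=\tilde{\mathbf M}_t-\mathbf G_t$. By (4) and (5), each entry satisfies

$$|\hat m_t-\tilde m_t|\le2\zeta_t\bar g_{t_0}\le2\zeta_te_t/\sqrt{1-\beta_2}.$$

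Let $\mathbf B_t$ have entries $(1-w_t)\alpha_t/e_t$, and let $\mathbf P_t=a_t+\mathbf B_t$ entrywise. With $\mathbf Z_t=\mathbf B_t\odot(\hat{\mathbf M}_t-\tilde{\mathbf M}_t)$,

$$\mathbf S_t=a_t\mathbf G_t+\mathbf B_t\odot\tilde{\mathbf M}_t+\mathbf Z_t=\mathbf P_t\odot\mathbf G_t+\mathbf B_t\odot\mathbf E_t+\mathbf Z_t,\tag{13}$$

where $0\le\mathbf B_{t,k}\le\mathbf P_{t,k}\le\chi\alpha_t\le h$ and $\|\mathbf Z_t\|\le\chi\alpha_t\zeta_t$. Define

$$Q_t=\sum_k\mathbf P_{t,k}|\mathbf G_{t,k}|^2,\qquad R_t=\frac{\|\mathbf E_t\|^2}\Lambda+\zeta_t,\qquad D_t=Q_t+R_t,\qquad\Phi_t=f(\mathbf Y_t)+R_t.$$

Then $\Phi_{t_0}\le F+1$. Since $h\le1/\Lambda\le1$, (13) gives

$$\|\mathbf S_t\|^2\le3\big(hQ_t+h^2\|\mathbf E_t\|^2+h^2\zeta_t^2\big)\le3hD_t.\tag{14}$$

**Step 2: the iterates stay in $\mathcal K$.** Suppose that $\mathbf Y_{t_0},\dots,\mathbf Y_T\in\mathcal K$, and let $t\le T$. Then $\|\mathbf G_t\|\le\Lambda$ and $\|\tilde{\mathbf M}_t\|\le\Lambda$, so $\|\mathbf S_t\|\le3h\Lambda\le1/\Lambda$. Lemma 2 therefore applies on the segment from $\mathbf Y_t$ to $\mathbf Y_{t+1}$. Using $|\langle\mathbf G_t,\mathbf B_t\odot\mathbf E_t\rangle|\le(Q_t+h\|\mathbf E_t\|^2)/2$, we obtain

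$$f(\mathbf Y_{t+1})\le f(\mathbf Y_t)-\tfrac12Q_t+\Lambda hR_t+\tfrac\Lambda2\|\mathbf S_t\|^2.$$

Next, $\mathbf E_{t+1}=\lambda_{t+1}(\mathbf E_t+\mathbf G_t-\mathbf G_{t+1})$. Convexity of the square gives $\|\mathbf E_{t+1}\|^2\le\beta\|\mathbf E_t\|^2+\Lambda^2\|\mathbf S_t\|^2/\gamma$, and so

$$R_{t+1}\le R_t-\gamma R_t+\Lambda\|\mathbf S_t\|^2/\gamma.$$

Add these two bounds, and use (14) and $\Lambda h\le\gamma^2/48$:

$$\Phi_{t+1}\le\Phi_t-\Big(\gamma-\Lambda h-\frac{4\Lambda h}\gamma\Big)D_t\le\Phi_t-\frac\gamma2D_t.\tag{15}$$

Hence $f(\mathbf Y_{T+1})\le F+1$ and $\sum_{t\le T}D_t\le2(F+1)/\gamma$.

It remains to control the moduli. Fix an entry and let $\tilde u_t=\langle y_t,\tilde m_t\rangle$. By (3), $\tilde u_{t_0}=0$ and $\tilde u_{t+1}=\lambda_{t+1}(\tilde u_t-\langle s_t,\tilde m_t\rangle)$. By (13),

$$|s_t||\tilde m_t|\le2Q_t+2h\|\mathbf E_t\|^2+\Lambda h\zeta_t\le2D_t.$$

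Therefore $\sum_{t\le T}|\tilde u_t|\le(2/\gamma)\sum_{t\le T}D_t$. Moreover,

$$\big||y_{t+1}|-|y_t|\big|\le\frac{|s_t|^2+2|\langle y_t,s_t\rangle|}{|y_t|}\le\frac2r\big(3hD_t+2h|\tilde u_t|\big)+2h\zeta_t.$$

The total variation of $|y_t|$ up to time $T+1$ is thus at most

$$\frac hr\Big(8+\frac8\gamma\Big)\sum_{t\le T}D_t\le\frac{24h(F+1)}{r\gamma^2}\le\frac r2.$$

So $\mathbf Y_{T+1}\in\mathcal K$. By induction the run is infinite and (15) holds for all $t\ge t_0$. The moduli are also bounded above, so the iterates lie in a compact set $\mathcal K'\subset\mathcal D$.

**Step 3: finite length.** Since $\sum_tD_t<\infty$, we have $R_t\to0$. Thus $\Phi_t$ and $f(\mathbf Y_t)$ have a common limit $f_\infty$. Put

$$W_t=\Phi_t-f_\infty>0,\qquad\mu_t=(\|\mathbf G_t\|^2+R_t)^{1/2}.$$

The gradients are bounded over the whole run, so (5) gives $\mathbf P_{t,k}\ge\kappa\alpha_t$. From (15), (13) and $\alpha_t\le1$,

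$$W_t-W_{t+1}\ge\kappa\alpha_t\mu_t^2,\qquad\|\mathbf S_t\|\le C\alpha_t\mu_t.\tag{16}$$

The Łojasiewicz inequality [9] states that, if $f$ is real analytic near $\mathbf Y^\circ$, then $|f(\mathbf Y)-f(\mathbf Y^\circ)|^\vartheta\le C\|\nabla f(\mathbf Y)\|$ near $\mathbf Y^\circ$ for some $\vartheta\in(0,1)$. Cover the compact set $\mathcal K'\cap\{f=f_\infty\}$ by finitely many such neighborhoods, and increase the exponents to a common $\vartheta\in(1/2,1)$. All late iterates lie in these neighborhoods. For large $t$, therefore,

$$W_t^\vartheta\le|f(\mathbf Y_t)-f_\infty|^\vartheta+R_t^\vartheta\le C\mu_t.\tag{17}$$

By concavity, (16) and (17),

$$W_t^{1-\vartheta}-W_{t+1}^{1-\vartheta}\ge(1-\vartheta)W_t^{-\vartheta}(W_t-W_{t+1})\ge\kappa\alpha_t\mu_t.$$

Hence $\sum_t\alpha_t\mu_t<\infty$ and $\sum_t\|\mathbf S_t\|<\infty$. Let $\mathbf Y^\star\in\mathcal K'$ be the limit. Since $\sigma_T\to\infty$, we have $\liminf\mu_t=0$, so $\nabla f(\mathbf Y^\star)=\mathbf 0$.

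**Step 4: rates.** By convexity, (16) and (17), for large $t$,

$$W_{t+1}^{1-2\vartheta}-W_t^{1-2\vartheta}\ge(2\vartheta-1)W_t^{-2\vartheta}(W_t-W_{t+1})\ge\kappa\alpha_t.$$

Thus $W_T=\mathcal O(\sigma_T^{-\rho})$ with $\rho=1/(2\vartheta-1)>1$.

Let $T'$ be the first index with $\sigma_{T'}\ge\sigma_T/2$. Then $\sum_{t=T'}^T\alpha_t\ge\sigma_T/2$, and summing (16) over this range gives

$$\min_{t\le T}\|\mathbf G_t\|^2\le CW_{T'}/\sigma_T=\mathcal O(\sigma_T^{-1-\rho}).$$

By (15), $R_T\le2W_T/\gamma$, so $|f(\mathbf Y_T)-f_\infty|\le CW_T$.

Finally, choose $T''\ge T$ with $1\le\sum_{t=T}^{T''}\alpha_t\le2$. By (16), some $t\in[T,T'']$ has $\|\mathbf G_t\|^2\le CW_T$. By (16) and the Cauchy–Schwarz inequality,

$$\|\mathbf G_T-\mathbf G_t\|\le\Lambda\sum_{i=T}^{T''}\|\mathbf S_i\|\le C\sqrt{W_T}.$$

Hence $\|\mathbf G_T\|^2\le CW_T$, which completes (8). □

## Appendix D. Proof of Theorem 5

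**The dichotomy.** Under (b) the objective is bounded, so the alternatives are exclusive. Lemma 3 applies and gives $|\mathbf Y_{t,k}|\ge r_1$. The run can therefore stop only through a vanishing communication power.

Suppose that (a) fails, and put $\kappa_0=(\nu/(4C_{r_1}))^2$. The run is infinite, and $f(\mathbf Y_t)\le F_t:=\kappa_0\log^2t$ for infinitely many $t$. By the definition of $\Lambda$, we have $\Lambda(F_t,r_1)^2\le Ct^{\nu/2}$. Hence, for large $t$,

$$\bar\alpha(F_t,r_1)\ge\frac{\kappa\,t^{-\nu/2}}{1+\log^2t}\ge\alpha t^{-\nu}.$$

Lemma 4 now gives (b). For $\nu=1/2$, $\sigma_T$ is of order $\sqrt T$, so (8) becomes (9) with $\delta=(\rho-1)/2$.

**Bounded gradients.** Let $\varphi(\mathbf x)=f(e^{j\mathbf x})$ for $\mathbf x\in[0,2\pi]^d$, with $\varphi=+\infty$ where a communication power vanishes. This function is continuous with values in $[0,\infty]$. We first show that $\varphi$ is bounded on

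$$\mathcal A=\{\mathbf x:\ \varphi(\mathbf x)<\infty,\ \|\nabla\varphi(\mathbf x)\|\le\varphi(\mathbf x)\}.$$

The set $\mathcal A$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. We use two standard facts about such structures [17]:

- Every point in the closure of a definable set is the limit, as $s\downarrow0$, of a definable curve $\mathbf x(s)$ in that set.
- A definable function on $(0,1)$ is $C^1$ and monotone on some interval $(0,s_0]$.

If $\varphi$ were unbounded on $\mathcal A$, the closure of $\mathcal A$ would contain a point with $\varphi=+\infty$. We would obtain a $C^1$ curve in $\mathcal A$ along which $\varphi\to\infty$. Its coordinates are monotone and bounded, so it has finite length. But along this curve $|\frac{d}{ds}\log(1+\varphi(\mathbf x(s)))|\le\|\mathbf x'(s)\|$, so $\varphi$ stays bounded. This contradiction shows that $\|\nabla\varphi\|>\varphi$ wherever $\varphi$ is finite and large enough.

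Now let $\nu\ge1/2$ and let the gradients be bounded. Then $|m_t|\le C$, $b_t\le C\alpha_t$ and $|s_t|\le C\alpha_t$. The second identity in (11) gives

$$\alpha_{t+1}|u_{t+1}|\le\beta_1\alpha_t|u_t|+C\alpha_t^2.$$

Summing this and using the first identity in (11), we get $|y_T|^2\le C+C\sum_{t\le T}\alpha_t^2=\mathcal O(\log T)$.

The phase derivatives have moduli $|y_t||g_t|$. Hence $\|\nabla\varphi\|=\mathcal O(\sqrt{\log t})$ along the run, and so $f(\mathbf Y_t)=\mathcal O(\sqrt{\log t})$. This excludes (a). □

## Appendix E. Proof of Theorem 6

**A descent inequality in relative steps.** If $\mathbf U,\mathbf U'\in\mathcal K(F,1)$ and $f(\mathbf U')\le F$, then

$$f(\mathbf U')\le f(\mathbf U)+\langle\nabla f(\mathbf U),\mathbf U'-\mathbf U\rangle+\Lambda^2(F+1)\|\mathbf U'-\mathbf U\|^2.$$

For $\|\mathbf U'-\mathbf U\|\le1/\Lambda$, this follows from the Hessian bound in Lemma 2. Otherwise the last term is at least $F+\Lambda\|\mathbf U'-\mathbf U\|$, which suffices because $f(\mathbf U)\ge0$.

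By Lemma 3 we may take $\mathbf U=\mathbf Y_t/|\mathbf Y_t|$ and $\mathbf U'=\mathbf Y_{t+1}/|\mathbf Y_t|$. Since $\nabla f(\mathbf U)=|\mathbf Y_t|\odot\mathbf G_t$, we have $|g_t|\le\Lambda/r_1$. Together with (5), this gives $|s_t|/|y_t|\le Z$. The inequality $z\le(1+z)\log(1+z)$ and Lemma 3 give

$$\frac{|s_t|^2}{|y_t|^2}\le(1+Z^2)\log\frac{|y_{t+1}|^2}{|y_t|^2}.$$

Let $H_k=\sum_{t\le T}\langle\mathbf G_{t,k},\mathbf S_{t,k}\rangle$. Summing the descent inequality over $t$ yields

$$\sum_kH_k\le F+K\sum_k\log\frac{|\mathbf Y_{T+1,k}|^2}{|\mathbf Y_{1,k}|^2}.\tag{18}$$

**Growth of one modulus.** Fix $k$, and let all sums run over $t\le T$. The sequence $b_t$ is nonincreasing. Multiplying (12) by $b_t$ and summing therefore gives

$$H_k\ge\sum_t\Big(a_t|g_t|^2+\tfrac12b_t|m_t|^2+\tfrac{1-\beta_1}2b_t|g_t|^2\Big)\ge0.\tag{19}$$

Put $h_1=\alpha/((1-\beta_1)c)$, so that $a_t+b_t\le h_1$. The Cauchy–Schwarz inequality gives $|s_t|^2\le h_1(a_t|g_t|^2+b_t|m_t|^2)$. By (19), both $\sum_t|s_t|^2$ and $\sum_tb_t^2|m_t|^2$ are at most $2h_1H_k$.

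By (11), $b_{t+1}|u_{t+1}|\le\beta_1b_t|u_t|+b_t|m_t||s_t|$. Hence $\sum_tb_t|u_t|\le2h_1H_k/(1-\beta_1)$. Summing the first identity in (11), we obtain

$$|y_{T+1}|^2\le|y_1|^2+\frac{4h_1H_k}{1-\beta_1}\le(1+AH_k)|y_1|^2.\tag{20}$$

**Closing the estimate.** Since $1+AH_k\le(1+2AK)(1+H_k/(2K))$,

$$K\log(1+AH_k)\le K\log(1+2AK)+H_k/2.$$

Inserting (20) and this bound into (18) gives $\sum_kH_k\le H$. With Lemma 3 and (20), this proves the second part of (10).

Finally, $e_t\le\Lambda/r_1$, so

$$a_t+\tfrac{1-\beta_1}2b_t\ge\frac{(1-\beta_1)r_1}{2\Lambda}\,\alpha_t.$$

The first part of (10) follows from (19). □

## Appendix F. Proof of Theorem 8

**The instance.** Choose an odd $n\ge3$ with $1/(n-1)\le\delta$. Let $\ell(x)=\log(1+\cos x)$. Since $\ell'(x)=-\tan(x/2)$, the value $\ell^{(i)}(-\omega)$ is a polynomial of exact degree $i$ in $\tan(\omega/2)$ for every $i\ge1$.

Fix $J=n+4$ distinct frequencies $\omega_l\in(-\pi,\pi)$. For $\boldsymbol\eta\in\mathbb R^J$ and small $\xi>0$, use $L=2J$ communication directions. The frequencies $\omega_l$ have level $e^{1/\xi}$, and the frequencies $\omega_l+\xi\eta_l$ have level $e^{-1/\xi}$. Let $\Theta_I$ consist of these directions, and take $P_d\equiv1$ and $\tau=1$. Up to an additive constant,

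$$\psi(x)=\psi_0(x;\xi\boldsymbol\eta)-\frac1J\sum_{l=1}^J\frac{\ell(x-\omega_l)-\ell(x-\omega_l-\xi\eta_l)}\xi.$$

Here $\psi_0$ collects the beampattern term and the squares of the logarithms of the powers, and it is analytic near $(0;\mathbf 0)$. The right side extends analytically to $\xi=0$, where it equals $\psi_0(x;\mathbf 0)-J^{-1}\sum_l\eta_l\ell'(x-\omega_l)$.

At $\xi=0$, the map $\boldsymbol\eta\mapsto(\psi'(0),\dots,\psi^{(n+1)}(0))$ is affine, with matrix $-J^{-1}[\ell^{(i+1)}(-\omega_l)]_{i,l}$. A nonzero polynomial of degree at most $n+2$ cannot have $n+3$ roots. The matrix therefore has full row rank, even after any one column is deleted. It follows that the preimage of $(0,\dots,0,n!)$ is a nonempty affine space on which no coordinate is constant. Choose a point of it with no zero coordinate.

By the implicit function theorem, this solution persists for small $\xi>0$, and the $2J$ directions are then distinct. For this instance $\psi'(x)=x^n(1+\mathcal O(x))$. Choose $x_0\in(0,1]$ such that

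$$x^n/2\le\psi'(x)\le2x^n\quad\text{on }(0,x_0].$$

**The run.** Take any $\mathbf Y_1$ with relative phase $x_1\in(0,x_0)$. Both entries of $\mathbf G_1$ are nonzero. By Theorem 7(i), the run converges regularly for small $\alpha$, so its moduli are bounded.

Fix $\lambda\in(0,1)$ with $\lambda^n>\beta_1$. We show by induction that, for small $\alpha$, every step has three properties:

- Neither modulus decreases.
- The first phase does not decrease, and the second does not increase.
- The relative phase satisfies $x_{t+1}\ge\lambda x_t$.

Assume these for all steps before $t$. Each phase has then moved by at most $x_1\le1$. For the second entry, $g_i=\psi'(x_i)\,jy_i/|y_i|^2$, and $s_t$ is a nonnegative combination of $g_1,\dots,g_t$. Thus

$$\frac{y_{t+1}}{y_t}=1+\sum_{i\le t}c_i(\sin\phi_i-j\cos\phi_i)\qquad\text{with }c_i\ge0,\ \phi_i\in[0,1].$$

So the modulus does not decrease, and the phase decreases by an angle between 0 and $|s_t|/|y_t|$. The first entry is symmetric.

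For both entries, $|s_t|\le(\alpha_t/c)\sum_{i\le t}\beta_1^{t-i}|g_i|$. Since $x_i\le\lambda^{-(t-i)}x_t$, we get

$$0\le x_t-x_{t+1}\le C'\alpha_tx_t^n,\qquad C'=\frac4{c\,r_1^2(1-\beta_1\lambda^{-n})}.$$

If $C'\alpha\le1-\lambda$, then $x_{t+1}\ge\lambda x_t$, which closes the induction.

Consequently,

$$x_{t+1}^{1-n}-x_t^{1-n}\le(n-1)x_{t+1}^{-n}(x_t-x_{t+1})\le C\alpha_t.$$

Summing gives $x_t\ge\kappa t^{-1/(2n-2)}$. Because the moduli are bounded,

$$\|\mathbf G_t\|^2\ge\kappa x_t^{2n}\ge\kappa\,t^{-1-1/(n-1)}\ge\kappa\,t^{-1-\delta}\quad\text{for all }t.\qquad\square$$
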